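# SHARP SELF-NORMALIZED LARGE DEVIATIONS FOR INDEPENDENT HEAVY-TAILED RANDOM VARIABLES UNDER FELLER'S CONDITION

Claude

*Autonomous unpublished manuscript*

Let $S_n$ and $V_n^2$ be the sum and the sum of squares of independent random variables. We express $P(S_n>xV_n)$ exactly as an integral of one-dimensional large deviation functionals. We then evaluate the integral for large $x$ under a negligibility condition and a local form of Feller's compactness condition. No mean or variance need exist. For i.i.d. variables in the centered Feller class with $\liminf P(S_n>0)>0$, this gives an explicit approximation whose relative error tends to zero whenever $x\to\infty$ and $x=o(\sqrt n)$. If $S_n/a_n$ converges to a nondegenerate $\alpha$-stable law that charges $(0,\infty)$, the approximation reduces to $(2/\alpha)(1-\Phi(\sqrt{2J_n(x)}))$, where $J_n(x)$ is a Chernoff exponent. Under second-order tail conditions we deduce a Cramér-type theorem relative to the nonnormal limit law and, for $1<\alpha<2$, a relative error theorem for the $m$ out of $n$ Studentized bootstrap.

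*AMS subject classifications.* Primary 60F10; secondary 60E07, 60G50, 62G09.

*Key words and phrases.* Self-normalized sum, moderate deviation, exact asymptotics, Feller class, stable law, saddlepoint approximation, Studentized bootstrap.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random variables and put
$$S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nX_i^2 .$$
Suppose for the moment that the means are zero and $B_n^2=EV_n^2<\infty$. Jing, Shao and Wang (2003) proved that
$$P(S_n\ge xV_n)=(1-\Phi(x))e^{O(1)\Delta_{n,x}},\qquad \Delta_{n,x}=\sum_{i=1}^nE\min_{k=2,3}\Big|\frac{(1+x)X_i}{B_n}\Big|^k, \tag{1.1}$$
provided that $x^2\max_iEX_i^2\le B_n^2$ and $\Delta_{n,x}/(1+x)^2$ is small. For i.i.d. variables with a moment of order $2+\delta\le3$, this determines the probability up to a factor $1+o(1)$ when $x=o(n^{\delta/(4+2\delta)})$. Wang (2011) and Gao, Shao and Shi (2022) added a skewness correction, which reaches $x=o(n^{1/4})$ under a fourth moment. Multivariate versions are due to Liu, Shao, Shi and Xu (2026) and Jing, Liu, Wang and Zhou (2026). All of these results are perturbations of the normal approximation.

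Much of the interest in self-normalization, however, lies in tails too heavy for a normal limit. Logan, Mallows, Rice and Shepp (1973) found the limit law of $S_n/V_n$ in stable domains of attraction. For $x\to\infty$ with $x=o(\sqrt n)$, Shao (1997) found the asymptotics of $\ln P(S_n\ge xV_n)$ in those domains, and Jing, Shao and Zhou (2008) did so in the centered Feller class. Such results leave a factor $e^{o(x^2)}$ undetermined. Exact asymptotics without moments are available for i.i.d. variables when $x$ is a fixed multiple of $\sqrt n$, under regularity conditions; see Jing, Shao and Zhou (2004) and Borovkov (2025). Between bounded $x$ and $x$ of order $\sqrt n$, we know of no result outside the normal domain that gives the probability itself.

This paper supplies such a result. Our starting point is the identity
$$P(S_n>xV_n)=\frac x\pi\int_0^\infty E\,(2bS_n-b^2V_n^2-x^2)_+^{-1/2}\,\frac{db}b . \tag{1.2}$$
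For each $b$, the variable $2bS_n-b^2V_n^2$ is a sum of independent terms bounded above by one. The conjugate method therefore applies to it whatever the tails of the $X_i$. Under a Feller-type condition we obtain a saddlepoint formula with an explicit error bound. The variables need not be identically distributed, and $S_n/V_n$ need not have a limit law.

The sum $2bS_n-b^2V_n^2$ was used by Shao (1997), who maximized it over $b$. Jing, Shao and Wang (2003) used the single value $b=x/B_n$, which gives a lower bound, and most of their proof goes into a matching upper bound. Identity (1.2) makes that reduction exact. Integration over the scale appears, with other kernels, in Logan et al. (1973), in Chistyakov and Götze (2004) and in the method of mixtures of de la Peña, Klass and Lai (2004). The kernel in (1.2) is Abel's; Abel inversion is also used, in the multivariate finite third moment setting, by Jing, Liu, Wang and Zhou (2026).

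Section 2 states the main results. Sections 3 and 4 apply them to stable domains of attraction and to the bootstrap. Section 5 reduces the main results to three propositions. Section 6 contains preliminary lemmas, and Sections 7–9 prove the propositions of Sections 5 and 3.

## 2. Main results

Let $\xi(u)=2u-u^2$, so that $\xi\le1$, and set
$$Y(b)=\sum_{i=1}^n\xi(bX_i)=2bS_n-b^2V_n^2,\qquad b>0 .$$
We write $v_+^{-1/2}$ for the function equal to $v^{-1/2}$ when $v>0$ and to $0$ otherwise.

**THEOREM 2.1.** *Identity (1.2) holds for every $x>0$ and arbitrary real random variables $X_1,\dots,X_n$, independent or not.*

From now on the $X_i$ are independent. For $b>0$ and $\lambda\ge0$ define
$$K(b,\lambda)=\sum_{i=1}^n\ln Ee^{\lambda\xi(bX_i)},\qquad J(b)=\sup_{\lambda\ge0}\{\lambda x^2-K(b,\lambda)\}.$$
The function $K$ is always finite. If the supremum is attained at a unique point $\lambda(b)>0$, put $\sigma^2(b)=\partial_\lambda^2K(b,\lambda(b))$. Otherwise put $\lambda(b)=\sigma^2(b)=0$. For $\mathcal B\subset(0,\infty)$ let
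$$\omega(b)=\frac{e^{-J(b)}}{\sqrt{1+2\lambda(b)\sigma^2(b)}},\qquad \Psi_n(x;\mathcal B)=\frac x\pi\int_{\mathcal B}\omega(b)\,\frac{db}b, \tag{2.1}$$
and write $\Psi_n(x)=\Psi_n(x;(0,\infty))$.

Our hypotheses involve only truncated quantities. With $X_i'$ an independent copy of $X_i$, let
$$Q(b)=\sum_{i=1}^nE\min(b^2X_i^2,1),\qquad M(b)=\sum_{i=1}^nE\,bX_iI_{\{|bX_i|\le1\}},$$
$$D(b)=\frac12\sum_{i=1}^nE\,b^2(X_i-X_i')^2I_{\{|bX_i|\le1,\ |bX_i'|\le1\}} .$$
Let $b_x$ denote a solution of $Q(b_x)=x^2$. It takes the place of $x/B_n$.

**THEOREM 2.2.** *For $\kappa,L\ge1$ there is a constant $A=A(\kappa,L)$ with the following property. Let $x\ge A$ and $R\ge A$. Assume that $b_x$ exists, that*
$$\max_{1\le i\le n}E\min(b_x^2X_i^2,1)\le1/A \tag{2.2}$$
*and that*
$$Q(b)+|M(b)|\le\kappa D(b)\qquad\text{for all } b\in\mathcal B:=[b_x/R,\,Rb_x]. \tag{2.3}$$
*Then*
$$\big|P(S_n>xV_n)-\Psi_n(x;\mathcal B)\big|\le A\Big(\frac1{x^2}+\frac{\ln R}R\Big)\Psi_n(x;\mathcal B)+e^{-Lx^2}. \tag{2.4}$$

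Since $L$ is arbitrary, (2.4) bounds the relative error whenever the probability is at least $e^{-Cx^2}$ for a fixed $C$. For i.i.d. variables a simple condition ensures this. Recall that a nondegenerate $X$ is in the *centered Feller class* if
$$\limsup_{t\to\infty}\frac{t^2P(|X|>t)+t\,|EXI_{\{|X|\le t\}}|}{EX^2I_{\{|X|\le t\}}}<\infty . \tag{2.5}$$

**THEOREM 2.3.** *Let $X,X_1,X_2,\dots$ be i.i.d. and in the centered Feller class, and assume that $\liminf_{n\to\infty}P(S_n>0)>0$. There is a constant $A$, depending only on the law of $X$, such that for $A\le x\le\sqrt n/A$,*
$$P(S_n>xV_n)=\Psi_n(x)\Big\{1+O(1)\Big(\frac1{x^2}+b_x\ln\frac1{b_x}\Big)\Big\}, \tag{2.6}$$
*where $|O(1)|\le A$ and $b_x\le Ax/\sqrt n$. In particular, $P(S_n>xV_n)\sim\Psi_n(x)$ whenever $x\to\infty$ and $x=o(\sqrt n)$. If the law of $X$ has a nonzero absolutely continuous component, the term $b_x\ln(1/b_x)$ may be omitted.*

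**REMARK 2.1.** In the setting of (1.1), suppose that $x\to\infty$, $x^2\max_iEX_i^2=o(B_n^2)$ and $\Delta_{n,x}=o(x^2)$. Then $Q(b)\sim D(b)\sim b^2B_n^2$ and $M(b)=o(b^2B_n^2)$, uniformly for $bB_n/x$ in compact subsets of $(0,\infty)$. Theorem 2.2 applies with $\kappa=L=2$ and some $R\to\infty$, and its additive term is negligible by (1.1). It thus determines the factor that (1.1) only bounds by $e^{o(x^2)}$.

**REMARK 2.2.** Condition (2.3) holds for the whole sample if it holds for each summand separately. The summands may have different scales, skewness and tail indices. We do not assume that $J$ has a unique or nondegenerate minimum.

**REMARK 2.3.** For Rademacher variables, $P(S_n>xV_n)$ has jumps of relative size of order $x/\sqrt n=b_x$. Apart from the logarithm, no continuous approximation can improve the second error term in (2.6).

**REMARK 2.4.** Theorems 2.2 and 2.3 are tail results. Unlike (1.1), they give no Berry–Esseen bound for bounded $x$. Theorem 2.3 does not cover laws that violate (2.5), such as those with slowly varying tails.

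## 3. An application to stable domains of attraction

Let $X,X_1,X_2,\dots$ be i.i.d., and assume that for some $a_n>0$,
$$S_n/a_n\to\mathcal S\ \text{ in distribution},\qquad \mathcal S\text{ is nondegenerate},\qquad P(\mathcal S>0)>0 . \tag{3.1}$$
Then $\mathcal S$ is the value at time one of a strictly stable process of some index $\alpha\in(0,2]$. Let $\mathcal V^2$ be the quadratic variation of that process at time one, and put
$$H(x)=P(\mathcal S>x\mathcal V),\qquad \psi(\lambda)=\ln Ee^{\lambda(2\mathcal S-\mathcal V^2)},\qquad g_\lambda(v)=e^{\lambda\xi(v)}-1 .$$

We use the classical convergence criterion for triangular arrays [Feller (1971), Chapter XVII]. Suppose that the sum of $j_n\to\infty$ independent copies of $Z_n$ converges in distribution to $\mathcal S$. Then, locally uniformly in $t>0$,
$$\begin{gathered}j_nP(\pm Z_n>t)\to c_\pm t^{-\alpha},\qquad j_nEZ_nI_{\{|Z_n|\le t\}}\to c_1t^{1-\alpha},\\ j_nEZ_n^2I_{\{|Z_n|\le t\}}\to c_2t^{2-\alpha},\end{gathered} \tag{3.2}$$
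with $c_2>0$. Consequently the sum and the sum of squares converge jointly to $(\mathcal S,\mathcal V^2)$, and for $u,\lambda>0$,
$$j_nEg_\lambda(uZ_n)\to\ln Ee^{\lambda(2u\mathcal S-u^2\mathcal V^2)}=u^\alpha\psi(\lambda). \tag{3.3}$$
In particular, (3.1) implies the hypotheses of Theorem 2.3.

The function $\psi$ is convex and $\psi(0)=0$. It takes a negative value, by (3.2) and Lemma 6.2 below. It tends to infinity, because $2u\mathcal S-u^2\mathcal V^2>0$ with positive probability for small $u$. Hence $\psi''>0$, and $\psi$ has a unique positive zero $\lambda_0$, with $\psi'(\lambda_0)>0$. Put
$$\tau=\sqrt{2\lambda_0},\qquad u_0=\psi'(\lambda_0)^{-1/\alpha}.$$

**THEOREM 3.1.** *Assume (3.1), and let $J_n(x)=\inf_{b>0}J(b)$. If $x\to\infty$ and $x=o(\sqrt n)$, then $J_n(x)\sim\tau^2x^2/2$ and*
$$P(S_n>xV_n)\sim\frac2\alpha\Big(1-\Phi\big(\sqrt{2J_n(x)}\big)\Big). \tag{3.4}$$
*Moreover,*
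$$H(x)\sim\frac2\alpha\big(1-\Phi(\tau x)\big)\qquad\text{as }x\to\infty. \tag{3.5}$$

The new assertion is (3.4). The form (3.5) goes back to the study of the limit density by Logan et al. (1973), and Shao (1997) confirmed their value of $\tau$.

We turn to the stable counterpart of (1.1). Let $0<\alpha<\beta<2$ and suppose that
$$P(\pm X>t)=c_\pm t^{-\alpha}+O(t^{-\beta})\quad\text{as }t\to\infty,\qquad c_++c_->0 . \tag{3.6}$$
Assume also one of the following:

(i) $\beta<1$ and $c_+>0$;

(ii) $\alpha>1$ and $EX=0$;

(iii) $X$ is symmetric.

Then (3.1) holds with $a_n=n^{1/\alpha}$, and $H$ is continuous [Logan et al. (1973)]. For $d=(d_+,d_-)$, with $d_+=d_-$ in case (iii), define
$$\psi_{\beta,d}(\lambda)=\int_0^\infty\big\{d_+(g_\lambda'(v)-e_\lambda)-d_-(g_\lambda'(-v)-e_\lambda)\big\}v^{-\beta}\,dv,$$
where $e_\lambda=2\lambda$ in case (ii) and $e_\lambda=0$ otherwise.

**THEOREM 3.2.** *Assume (3.6) and one of* (i)–(iii). *Then, uniformly in $0\le x\le o(\sqrt n)$,*
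$$\frac{P(S_n>xV_n)}{H(x)}=\exp\big\{O(1)\,x^{2\beta/\alpha}n^{1-\beta/\alpha}+o(1)\big\}. \tag{3.7}$$
*In particular, the ratio tends to one uniformly in*
$$0\le x\le o\big(n^{(\beta-\alpha)/(2\beta)}\big). \tag{3.8}$$
*If the remainders in (3.6) equal $d_\pm t^{-\beta}+o(t^{-\beta})$, then $O(1)$ in (3.7) may be replaced by $\theta+o(1)$, where $\theta=u_0^\beta\psi_{\beta,d}(\lambda_0)$. When $\theta\ne0$, the zone (3.8) therefore cannot be enlarged.*

Putting $\alpha=2$ and $\beta=2+\delta$ formally in (3.8) gives the zone $o(n^{\delta/(4+2\delta)})$ of (1.1). For Cauchy samples every $\beta\in(1,2)$ is allowed. Thus $P(S_n>xV_n)\sim2(1-\Phi(\tau x))$ whenever $x\to\infty$ and $x\le n^\rho$ with $\rho<1/4$.

Both theorems follow from a statement on arrays, which is proved in Section 9.

**PROPOSITION 3.1.** *Let $x_n\to\infty$ and $N_n/x_n^2\to\infty$. Suppose that the sum of $\lfloor N_n/x_n^2\rfloor$ independent copies of $Z_n$ converges in distribution to $\mathcal S$. Let $P_n$ be the probability that the self-normalized sum of $N_n$ copies exceeds $x_n$, and define $J$ for these $N_n$ copies at level $x_n$. Let $J_n^*$ be the infimum of $J$ over a fixed compact neighborhood of $u_0$ in $(0,\infty)$. Then*
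$$J_n^*\sim\lambda_0x_n^2,\qquad P_n\sim\frac{e^{-J_n^*}}{\alpha x_n\sqrt{\pi\lambda_0}} . \tag{3.9}$$
*Furthermore, there are $(u_n,\ell_n)\to(u_0,\lambda_0)$ such that*
$$P_n=\frac2\alpha\big(1-\Phi(\tau x_n)\big)\exp\big\{(1+o(1))\,r_n(u_n,\ell_n)+o(1)\big\}, \tag{3.10}$$
*where $r_n(u,\lambda)=N_nEg_\lambda(uZ_n)-x_n^2u^\alpha\psi(\lambda)$.*

**PROOF OF THEOREM 3.1.** Apply the proposition with $N_n=n$ and $Z_n=X/a_{\lfloor n/x^2\rfloor}$. By (3.2), $b_xa_{\lfloor n/x^2\rfloor}$ has a positive limit. Hence (5.7) below, with $L>\lambda_0$, shows that $J_n(x)=J_n^*$ eventually, if the neighborhood is large enough. Now (3.4) follows from (3.9) and $1-\Phi(y)\sim e^{-y^2/2}/(y\sqrt{2\pi})$.

By monotonicity it is enough to prove (3.5) along continuity points $x_k\to\infty$ of $H$. For fixed $x_k$, as the sample size tends to infinity, the probability tends to $H(x_k)$ and the remainder $r$ tends to zero locally uniformly. (The local uniformity in (3.3) is shown in Section 9.) Choose $N_k\ge kx_k^2$ so large that the probability is within $e^{-x_k^3}$ of $H(x_k)$, and that $|r|\le1/k$ on a fixed neighborhood of $(u_0,\lambda_0)$. Then (3.10) gives (3.5). □

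**PROOF OF THEOREM 3.2.** Integration by parts, together with $EX=0$ in case (ii), gives
$$Eg_\lambda(bX)=\int_0^\infty\big\{(g_\lambda'(v)-e_\lambda)P(bX>v)-(g_\lambda'(-v)-e_\lambda)P(bX<-v)\big\}\,dv .$$
The bound $|P(\pm X>t)-c_\pm t^{-\alpha}|\le Ct^{-\beta}$ extends to all $t>0$. The resulting integrals converge in each case:

- In case (i), $|g_\lambda'(\pm v)|\le Ce^{-v}$.
- In case (ii), $|g_\lambda'(\pm v)-2\lambda|\le C\min(v,1)$.
- In case (iii), the two terms combine, and $|g_\lambda'(v)-g_\lambda'(-v)|\le Cve^{-v}$.

Therefore, locally uniformly in $\lambda>0$,
$$Eg_\lambda(bX)=b^\alpha\psi(\lambda)+O(b^\beta)\qquad\text{as }b\to0, \tag{3.11}$$
where the leading coefficient is identified by (3.3). Under the stronger tail assumption, dominated convergence shows that the remainder equals $b^\beta(\psi_{\beta,d}(\lambda)+o(1))$.

By passing to subsequences, we may assume that $x$ is bounded or tends to infinity. For bounded $x$ the ratio tends to one by weak convergence, since $H$ is continuous and positive. For $x\to\infty$, apply (3.10) with $Z_n=(x^2/n)^{1/\alpha}X$, and use (3.5) and (3.11). □

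## 4. An application to the Studentized bootstrap

Let $X_1,\dots,X_n$ be a sample with mean $\mu$. Let $T_n=\sqrt n(\bar X-\mu)/\hat\sigma$ be Student's statistic. Draw $X_1^*,\dots,X_m^*$ from the sample with replacement, and put $T_m^*=\sqrt m(\bar X^*-\bar X)/\hat\sigma^*$. We read $c/0$ as $+\infty$, $0$ or $-\infty$ according to the sign of $c$. The symbols $P^*$ and $E^*$ refer to the conditional law given the sample.

In nonnormal stable domains the bootstrap with $m=n$ is inconsistent [Athreya (1987)]. Taking $m=o(n)$ restores consistency; see Hall and LePage (1996) and, for subsampling, Romano and Wolf (1999). Consistency controls only absolute errors. The next theorem controls relative errors.

**THEOREM 4.1.** *Suppose that $X-\mu$ satisfies (3.6) with $1<\alpha<\beta<2$. Let $m=m_n$ and $x_n\ge1$ satisfy*
$$x_n^2=o\big(\min\{m^{1-\alpha/\beta},\,(n/m)^{\alpha-1}\}\big). \tag{4.1}$$
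*Then*
$$\sup_{0\le x\le x_n}\Big|\frac{P^*(T_m^*>x)}{P(T_n>x)}-1\Big|\to0\qquad\text{in probability}.$$

Balancing the two terms in (4.1) gives $x_n^2=o(n^\rho)$, where $1/\rho=1/(\alpha-1)+\beta/(\beta-\alpha)$. With this choice of $m$, the bootstrap estimates significance levels as small as $\exp(-o(n^\rho))$ with vanishing relative error, for skewed data with infinite variance.

**PROOF.** Assume that $\mu=0$. We have
$$\{T_n>x\}=\{S_n>x'V_n\},\qquad x'=x\big(n/(n+x^2-1)\big)^{1/2},$$
and likewise for $T_m^*$. Since $1-\alpha/\beta<1/2$, (4.1) gives $x_n^4=o(m)$. In both cases $x'^2-x^2\to0$, and so $H(x')/H(x)\to1$ uniformly, by (3.5) and continuity. In view of Theorem 3.2, it remains to compare $H$ with the tail of the self-normalized sum of the $X_i^*-\bar X$ on $[0,x_n]$.

Fix $\Lambda>1$ and let $\bar b=\Lambda(x_n^2/m)^{1/\alpha}$. We claim that
$$\sup_{0<b\le\bar b,\ 1/\Lambda\le\lambda\le\Lambda}\big|mE^*g_\lambda(b(X_1^*-\bar X))-mb^\alpha\psi(\lambda)\big|\to0\quad\text{in probability}. \tag{4.2}$$
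Deleting $\bar X$ changes the expression by at most
$$Cm\bar b|\bar X|=O_P\big(\{x_n^2(m/n)^{\alpha-1}\}^{1/\alpha}\big)=o_P(1).$$
By (3.11), $|mEg_\lambda(bX)-mb^\alpha\psi(\lambda)|\le Cm\bar b^\beta\to0$. What is left is
$$F(b,\lambda)=\frac mn\sum_{i=1}^n\{g_\lambda(bX_i)-Eg_\lambda(bX)\}.$$
Since $F(0+,\lambda)=0$,
$$\sup|F|\le\int_0^{\bar b}\Big(|\partial_bF(b,1)|+\int_{1/\Lambda}^\Lambda|\partial_\lambda\partial_bF(b,\lambda)|\,d\lambda\Big)db .$$
Both $vg_\lambda'(v)$ and its derivative in $\lambda$ are bounded in modulus by $C\min(|v|,1)$. Also $E\min(b^2X^2,1)\le Cb^\alpha$. A variance bound shows that the integrand has expectation at most $Cmn^{-1/2}b^{\alpha/2-1}$. Hence $E\sup|F|\le Cx_n(m/n)^{1/2}\to0$, which proves (4.2).

Every subsequence has a further subsequence along which (4.2) holds almost surely for all integers $\Lambda$. Fix a sample path on which it holds, and take any $y_n\in[1,x_n]$. Put $Z_n=(y_n^2/m)^{1/\alpha}(X_1^*-\bar X)$ and $j_n=\lfloor m/y_n^2\rfloor$. By (4.2), the convergence in (3.3) holds for this array.

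Thus the joint moment generating function of the sum and the sum of squares of $j_n$ copies of $Z_n$ converges, on an open quadrant, to that of $(\mathcal S,\mathcal V^2)$. This implies convergence in distribution. Indeed, the laws tilted at a point of the quadrant converge weakly, so the original laws converge vaguely to a probability law.

Taking $y_n=1$ settles bounded thresholds. If $y_n\to\infty$, Proposition 3.1 applies, and $r_n\to0$ near $(u_0,\lambda_0)$ by (4.2). By (3.10) and (3.5), the bootstrap tail at $y_n$ is then asymptotic to $H(y_n)$. Since the thresholds were arbitrary, the convergence is uniform on $[0,x_n]$. □

## 5. Proof of the main results

**PROOF OF THEOREM 2.1.** We show that, for every sample,
$$I_{\{S_n>xV_n\}}=\frac x\pi\int_0^\infty(Y(b)-x^2)_+^{-1/2}\,\frac{db}b . \tag{5.1}$$
If $S_n\le xV_n$, then $Y(b)\le2xbV_n-b^2V_n^2\le x^2$ for all $b$, and both sides vanish.

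If $S_n>xV_n$, then $V_n>0$ and
$$Y(b)-x^2=V_n^2(b-b_-)(b_+-b),\qquad 0<b_-<b_+,\qquad b_-b_+=x^2/V_n^2 .$$
The substitution $b=b_-\cos^2\vartheta+b_+\sin^2\vartheta$ turns the integral into
$$\frac1{V_n}\int_0^{\pi/2}\frac{2\,d\vartheta}{b_-\cos^2\vartheta+b_+\sin^2\vartheta}=\frac{\pi}{V_n\sqrt{b_-b_+}}=\frac\pi x .$$
This proves (5.1). Taking expectations gives (1.2). □

**PROOF OF THEOREM 2.2.** By rescaling we may assume that $b_x=1$. Put $\gamma=2/\kappa$ and $\varepsilon=1/(16\kappa)$. Define $b_1<1<b_2$ by
$$2\kappa e^{2(L+2)}b_1^\gamma=1,\qquad(\varepsilon b_2)^\gamma=5(L+1).$$
Here and in Sections 6–8, $C$ and $c$ denote positive constants that depend only on $\kappa$ and $L$, unless stated otherwise. The constant $A$ is chosen last.

The first proposition removes the scales outside $[b_1,b_2]$.

**PROPOSITION 5.1.** *Under the hypotheses of Theorem 2.2,*
$$P\big(Y(b)>x^2-1\text{ for some }b\notin[b_1,b_2]\big)\le Ce^{-(L+1)x^2}, \tag{5.2}$$
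$$J(b)\ge(L+1)x^2+\tfrac\gamma2x^2\ln(b_1/b)\qquad\text{for }1/R\le b\le b_1, \tag{5.3}$$
$$J(b)\ge(L+1)x^2(b/b_2)^\gamma\qquad\text{for }b_2\le b\le R. \tag{5.4}$$
*If the inequality in (2.3) holds on all of $(0,R]$, then (5.3) holds on $(0,b_1]$.*

On $[b_1,b_2]$ we smooth the kernel. Let $t_0=R/(2b_2)$ and $p=\lceil\ln R\rceil$. Let $U$ be a sum of $p$ independent uniform variables on $[0,2e/t_0]$, independent of the sample. Then
$$0\le U\le h:=2ep/t_0\le C(\ln R)/R\le1 .$$
Define $k_\pm(v)=E(v\pm U)_+^{-1/2}$.

**PROPOSITION 5.2.** *Under the hypotheses of Theorem 2.2, for $b_1\le b\le b_2$,*
$$\big|Ek_\pm(Y(b)-x^2)-\omega(b)\big|\le C(x^{-2}+h)\,\omega(b)+Ce^{-(L+1)x^2}. \tag{5.5}$$

The function $G(y)=y^{-1/2}P(S_n>y^{1/2}V_n)$ is nonincreasing, so
$$xEG(x^2+U)\le P(S_n>xV_n)\le xEG(x^2-U).$$
By Theorem 2.1,
$$xEG(x^2\mp U)=\frac x\pi\int_0^\infty Ek_\pm(Y(b)-x^2)\,\frac{db}b .$$
Apply (5.1) at the level $(x^2\mp U)^{1/2}$. It shows that the scales $b\notin[b_1,b_2]$ contribute at most $x(x^2-1)^{-1/2}$ times the probability in (5.2). Proposition 5.2 now gives
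$$\big|P(S_n>xV_n)-\Psi_n(x;[b_1,b_2])\big|\le C(x^{-2}+h)\Psi_n(x;[b_1,b_2])+Cxe^{-(L+1)x^2}. \tag{5.6}$$
Since $\omega\le e^{-J}$, (5.3) and (5.4) imply $\Psi_n(x;\mathcal B\setminus[b_1,b_2])\le Cxe^{-(L+1)x^2}$. This proves (2.4) for large $A$. □

**PROOF OF THEOREM 2.3.** We return to the original scale, and constants may now depend on the law of $X$. Write $q(b)=E\min(b^2X^2,1)$, so that $Q=nq$. We have
$$D(b)/n=P(|bX|\le1)\,Eb^2X^2I_{\{|bX|\le1\}}-\big(EbXI_{\{|bX|\le1\}}\big)^2 .$$
By (2.5), this is asymptotic to $Eb^2X^2I_{\{|bX|\le1\}}$ as $b\to0$. Hence there are $b_0$ and $\kappa$ such that $Q+|M|\le\kappa D$ on $(0,b_0]$.

We also take $\kappa\ge1/q(b_0)$. Since $|M|\le n$, it follows that $|M(b)|\le\kappa Q(b)$ for every $b>0$. Moreover, $q(b)\ge(b/b_0)^2q(b_0)$ for $b\le b_0$, so $b_x\le Cx/\sqrt n$. For any $L$, Theorem 2.2 therefore applies with $R=b_0/b_x$ when $x$ is large and $x/\sqrt n$ is small.

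We next extend the integral to $(0,\infty)$. By (5.3), which now holds at all small scales, and by Lemma 6.2,
$$J(b)\ge(L+1)x^2\qquad\text{for all }b\notin[b_1b_x,\,b_2b_x]. \tag{5.7}$$
The scales below $b_x/R$ contribute at most $e^{-Lx^2}$ to $\Psi_n(x)$, again by (5.3).

For $b\ge b_0$, Lemma 6.2 gives $J(b)\ge nq(\varepsilon b_0)/5$. Put $w(b)=nE\max(\xi(bX),0)$. Then $K(b,\lambda)\le(e^\lambda-1)w(b)$, and hence
$$e^{-J(b)/2}\le e^{-J(b)/x^2}\le e\,w(b)/x^2 .$$
Also
$$\int_0^\infty w(b)\,\frac{db}b\le n\int_0^2(2-u)\,du=2n .$$
The scales above $b_0$ thus contribute at most $Cne^{-cn}\le e^{-Lx^2}$. So (2.4) holds for $\Psi_n(x)$, with additive term $3e^{-Lx^2}$.

To absorb this term, it suffices to show that
$$P(S_n>xV_n)\ge e^{-C_1x^2}\qquad\text{for }1\le x\le c\sqrt n, \tag{5.8}$$
with $C_1$ independent of $L$, and then to take $L=C_1+1$.

For large $j$ define $s_j$ by $jq(1/s_j)=1$, and fix $0<\eta<1$. The growth bound in Lemma 6.1(i) holds on $(0,b_0]$, so
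$$P(V_j>s_j/\eta)\le jq(\eta/s_j)\le\eta^\gamma .$$
Esseen's concentration inequality [Petrov (1975), Chapter III] states that
$$\sup_vP(v\le S_j\le v+s)\le C\{jE\min((X-X')^2/s^2,1)\}^{-1/2}.$$
For $1/s\le b_0$ the expression in braces is at least $jq(1/s)/(2\kappa)$. Hence $P(0<S_j\le\eta s_j)\le C\eta^{\gamma/2}$ for large $j$. Since $\liminf P(S_j>0)>0$, we can fix $\eta$ and $p_0>0$ such that, for all large $j$,
$$P(S_j>\eta s_j,\ V_j\le s_j/\eta)\ge p_0,\qquad s_j\le s_{j+1}\le2s_j .$$
Divide the sample into $r=\lceil4x^2/\eta^4\rceil$ blocks of sizes $j$ and $j+1$. With probability at least $p_0^r$, the displayed event occurs in every block. In that case $S_n/V_n>\sqrt r\,\eta^2/2\ge x$. This proves (5.8), and hence (2.6).

The last assertion follows by repeating the derivation of (5.6) with the next proposition in place of Proposition 5.2. □

**PROPOSITION 5.3.** *In the setting of Theorem 2.3, suppose that the law of $X$ has a nonzero absolutely continuous component. Then (5.5) also holds when $U$ is a sum of two independent uniform variables on $[0,1/n]$ and $h=2/n$. The constant may depend on the law of $X$.*

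## 6. Preliminary lemmas

We keep the hypotheses of Theorem 2.2 with $b_x=1$, although Lemmas 6.1(ii) and 6.2 do not need them. We take $A$ so large that $[1/A,A]$ contains all the fixed scales used below. Note that
$$D(b)\le\sum_{i=1}^nEb^2X_i^2I_{\{|bX_i|\le1\}}\le Q(b),$$
so $|M|\le\kappa Q$ on $[1/R,R]$.

**LEMMA 6.1.** (i) *If $1/R\le b\le b'\le R$, then $Q(b')\ge(b'/b)^\gamma Q(b)$.*

(ii) *Let $g(0)=0$, $|g|\le B$ on $\mathbb R$, and $|g'|,|g''|\le B$ on $[-1,1]$. Then for all $b>0$,*
$$\Big|\sum_{i=1}^nEg(bX_i)\Big|\le B\big(|M(b)|+Q(b)\big),\qquad\sum_{i=1}^nEg^2(bX_i)\le B^2Q(b).$$

**PROOF.** The function $Q$ is locally absolutely continuous. Almost everywhere on $[1/R,R]$,
$$bQ'(b)=2\sum_iEb^2X_i^2I_{\{|bX_i|\le1\}}\ge2D(b)\ge\gamma Q(b).$$
This gives (i). Part (ii) follows from Taylor's formula on $[-1,1]$. □

**LEMMA 6.2.** *Let $\kappa\ge1$ and $\varepsilon=1/(16\kappa)$. If $|M(\varepsilon b)|\le\kappa Q(\varepsilon b)$, then $K(b,\varepsilon^2)\le-Q(\varepsilon b)/5$. In particular, $J(b)\ge Q(\varepsilon b)/5$.*

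**PROOF.** Let $v=\varepsilon bX_i$ and $w=\varepsilon^2\xi(bX_i)=2\varepsilon v-v^2$. If $|v|>1$, then $w\le-7/8$ and $e^w-1\le-1/3$. If $|v|\le1$, then $w\le\varepsilon^2$ and $|w|\le9|v|/8$, so
$$e^w-1\le w+e^{\varepsilon^2}w^2/2\le2\varepsilon v-v^2/3 .$$
Therefore $K(b,\varepsilon^2)\le2\varepsilon|M(\varepsilon b)|-Q(\varepsilon b)/3\le-Q(\varepsilon b)/5$. □

Let $c_0=e^{-5}/(2\kappa)$, and define $\lambda_2$ by $c_0(\lambda_2b_1)^\gamma=4(L+1)$. Then $\lambda_2\ge2$ and $\lambda_2b_1\ge1$. For $b\le b_2$ and $0\le\lambda\le\lambda_2$ we have $|e^{\lambda\xi(bu)}-1|\le C\min(|u|,1)$. By (2.2), for large $A$,
$$1/2\le Ee^{\lambda\xi(bX_i)}\le2 . \tag{6.1}$$
For such $b$ and $\lambda>0$, let $\eta_1,\dots,\eta_n$ be independent with the conjugate laws
$$P(\eta_i\in dv)=e^{\lambda v}P(\xi(bX_i)\in dv)\big/Ee^{\lambda\xi(bX_i)},$$
and let $\eta_i'$ be independent copies. The sum $\sum_i\eta_i$ has mean $\partial_\lambda K$ and variance $\partial_\lambda^2K$.

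**LEMMA 6.3.** *Let $b_1\le b\le b_2$, $0<\lambda\le\lambda_2$ and $\lambda_2\le r\le R/b$. Then*
$$\sum_{i=1}^nE(\eta_i-\eta_i')^2I_{\{|\eta_i-\eta_i'|\le6/r\}}\ge c_0(rb_1)^\gamma x^2/r^2 .$$
*In particular, $\partial_\lambda^2K(b,\lambda)\ge2(L+1)x^2/\lambda_2^2$.*

**PROOF.** If $|u|,|u'|\le1/r\le1/2$, then
$$|u-u'|\le|\xi(u)-\xi(u')|\le6/r,\qquad e^{\lambda\xi(u)}\ge e^{-5/2}.$$
By (6.1), the sum is therefore at least $(e^{-5}/4)\cdot2D(rb)/r^2$. By (2.3), this is at least $c_0Q(rb)/r^2$. Lemma 6.1(i) gives $Q(rb)\ge(rb_1)^\gamma x^2$. For the last assertion take $r=\lambda_2$. □

**LEMMA 6.4.** *There is $\lambda_1=\lambda_1(\kappa,L)>0$ such that each $b\in[b_1,b_2]$ satisfies at least one of the following:*

(a) $\lambda_1<\lambda(b)<\lambda_2$;

(b) $\lambda_2x^2-K(b,\lambda_2)\ge(L+1)x^2$.

**PROOF.** The function $f(\lambda)=\lambda x^2-K(b,\lambda)$ is continuous and concave, with $f(0)=0$. Lemma 6.2 gives $f(\varepsilon^2)\ge\varepsilon^2x^2$.

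For $\lambda\le1$, apply Lemma 6.1(ii) at the scale $\sqrt\lambda\,b$ to $g(v)=e^{2\sqrt\lambda v-v^2}-1$. Using (6.1) and $\ln(1+w)\ge w-w^2$ for $w\ge-1/2$, we get
$$-K(b,\lambda)\le C_0\kappa\,Q(\sqrt\lambda\,b)\qquad\text{if }\sqrt\lambda\,b\ge1/R,$$
where $C_0$ is absolute. Fix $\lambda_1<\varepsilon^2$ so small that
$$\sqrt{\lambda_1}\,b_2\le1,\qquad \lambda_1+C_0\kappa(\sqrt{\lambda_1}\,b_2)^\gamma<\varepsilon^2 .$$
By Lemma 6.1(i), $f(\lambda_1)<f(\varepsilon^2)$. Hence $f'(\lambda_1)>0$.

If $f'(\lambda_2)<0$, then (a) holds; the maximizer is unique by Lemma 6.3. If $f'(\lambda_2)\ge0$, the same lemma gives $0=f(0)\le f(\lambda_2)-(L+1)x^2$, which is (b). □

## 7. Proof of Proposition 5.1

For $b>0$ let
$$N(b)=\sum_{i=1}^nI_{\{|bX_i|>1\}},\qquad W(b)=\sum_{i=1}^nbX_iI_{\{|bX_i|\le1\}} .$$
For $s>0$ and $|v|\le1$ we have $e^{2sv}\le1+2sv+e^{2s}v^2$. Hence, for $1/R\le b\le1$, both $\ln Ee^{sN(b)}$ and $\ln Ee^{s(N(b)+2W(b))}$ are at most
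$$2s|M(b)|+e^{2s}Q(b)\le2\kappa e^{2s}b^\gamma x^2 . \tag{7.1}$$
Choose $s=L+2+\frac\gamma2\ln(b_1/b)$, so that the right side equals $x^2$. Since $Y(b)\le N(b)+2W(b)$, this gives $J(b)\ge(s-1)x^2$, which is (5.3). The argument applies to all $b\le b_1$ if (2.3) holds on $(0,R]$.

For every $b\le b_1$,
$$Y(b)\le N(b_1)+2(b/b_1)W(b_1)\le\max\{N(b_1),\,N(b_1)+2W(b_1)\}.$$
By (7.1) with $s=L+2$, the maximum exceeds $x^2-1$ with probability at most $2e^{L+2}e^{-(L+1)x^2}$.

For $b_2\le b\le R$, Lemmas 6.1(i) and 6.2 give
$$K(b,\varepsilon^2)\le-(\varepsilon b)^\gamma x^2/5=-(L+1)x^2(b/b_2)^\gamma,$$
which proves (5.4). Finally, if $Y(b)>0$ for some $b\ge b_2$, then $2S_n>b_2V_n^2$, and so $Y(b_2)>0$. This has probability at most $e^{K(b_2,\varepsilon^2)}\le e^{-(L+1)x^2}$. Thus (5.2) holds. □

## 8. Proofs of Propositions 5.2 and 5.3

Fix $b\in[b_1,b_2]$. Take $\lambda=\lambda(b)$ in case (a) of Lemma 6.4, and $\lambda=\lambda_2$ otherwise. Let $\phi$ be the characteristic function of $\sum_i\eta_i$, and write $z=\lambda+it$.

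The functions $k_\pm$ are continuous, and
$$\int e^{-zv}k_\pm(v)\,dv=\sqrt\pi\,z^{-1/2}Ee^{\pm zU}.$$
This transform is integrable in $t$. Fourier inversion and Fubini's theorem give
$$Ek_\pm(Y(b)-x^2)=\frac{e^{K(b,\lambda)-\lambda x^2}}{2\sqrt\pi}\int_{-\infty}^\infty\phi(t)e^{-itx^2}z^{-1/2}Ee^{\pm zU}\,dt . \tag{8.1}$$

*Frequencies up to $t_0$.* Since $y\le e^{-(1-y^2)/2}$ for $y\ge0$,
$$|\phi(t)|\le\chi(t):=\exp\Big\{-\frac12\sum_{i=1}^nE\big(1-\cos t(\eta_i-\eta_i')\big)\Big\}.$$
Apply Lemma 6.3 with $r=\max(\lambda_2,2|t|)$, and use $1-\cos v\ge v^2/5$ for $|v|\le3$. We obtain
$$\chi(t)\le\exp\{-cx^2\min(t^2,|t|^\gamma)\}\qquad\text{for }|t|\le t_0 . \tag{8.2}$$
Consequently
$$\int_{|t|\le t_0}(1+|t|)\chi(t)\,dt\le C/x . \tag{8.3}$$

*Frequencies beyond $t_0$.* The function $\chi$ is nonnegative and is the characteristic function of a compound Poisson law. The triangular function $(1-|t|/t_0)_+$ has a nonnegative Fourier transform. Hence, for every real $s$,
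$$\int_{|t-s|\le t_0/2}\chi(t)\,dt\le2\int\Big(1-\frac{|t-s|}{t_0}\Big)_+\chi(t)\,dt\le2\int\Big(1-\frac{|t|}{t_0}\Big)_+\chi(t)\,dt\le\frac Cx .$$
By the definition of $U$, $|Ee^{\pm zU}|\le e^{\lambda h}(t_0/(e|t|))^p$. Summing over the intervals $jt_0\le|t|\le(j+1)t_0$ gives
$$\int_{|t|>t_0}\chi(t)\,|Ee^{\pm zU}|\,dt\le\frac Cx\sum_{j\ge1}(ej)^{-p}\le\frac C{xR}\le\frac{Ch}x . \tag{8.4}$$

If (a) fails, then (b) holds. In that case (8.1), (8.3) and (8.4) show that $Ek_\pm(Y(b)-x^2)\le Ce^{-(L+1)x^2}$. Also $\omega(b)\le e^{-(L+1)x^2}$, so (5.5) holds.

*The saddlepoint.* Assume now (a). Then $\sum_i\eta_i$ has mean $x^2$ and variance $\sigma^2=\sigma^2(b)$. For $j=2,3,4$ and $\lambda_1\le\lambda\le\lambda_2$,
$$|\xi(bu)|^je^{\lambda\xi(bu)}\le C\min(u^2,1).$$
With (6.1) and Lemma 6.3, this gives
$$\max_iE|\eta_i|^j\le C,\qquad\sum_iE|\eta_i|^j\le Cx^2,\qquad cx^2\le\sigma^2\le Cx^2 .$$

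We have $|Ee^{\pm zU}-1|\le Ch(1+|t|)$. By (8.2)–(8.4), the integral in (8.1) therefore equals
$$\int_{|t|\le x^{-2/3}}\phi(t)e^{-itx^2}z^{-1/2}\,dt+O(h/x+x^{-3}).$$
Put $\mu_3=\sum_iE(\eta_i-E\eta_i)^3=O(x^2)$. For $|t|\le x^{-2/3}$, expand the logarithm of each centered characteristic function to third order. This gives
$$\phi(t)e^{-itx^2}=e^{-\sigma^2t^2/2}\big\{1-i\mu_3t^3/6+O(x^2t^4+x^4t^6)\big\}.$$
On the same range,
$$z^{-1/2}=\lambda^{-1/2}\big\{1-it/(2\lambda)+O(t^2)\big\}.$$
In the product, the two odd terms integrate to zero. The remaining error is $O(t^2+x^2t^4+x^4t^6)e^{-\sigma^2t^2/2}$, which integrates to $O(x^{-3})$. Thus the integral in (8.1) is
$$\frac{\sqrt{2\pi}}{\sigma\sqrt\lambda}\big\{1+O(x^{-2}+h)\big\},$$
and
$$Ek_\pm(Y(b)-x^2)=\frac{e^{-J(b)}}{\sqrt{2\lambda\sigma^2}}\big\{1+O(x^{-2}+h)\big\}.$$
Replacing $2\lambda\sigma^2$ by $1+2\lambda\sigma^2$ costs a factor $1+O(x^{-2})$. This proves Proposition 5.2. □

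For Proposition 5.3, only the bound $Ch/x$ in (8.4) needs a new proof. We work in the original scale, where $b_1b_x\le b\le b_2b_x\le b_0$ and $t_0=b_0/(2b_2b_x)$.

Choose $B$ so that the absolutely continuous part of the law of $X$ has positive mass on $[-B,B]$, and take the product of two copies of this restriction. The map $(s,s')\mapsto(s-s',\,s^2-s'^2)$ has nonzero Jacobian almost everywhere. It therefore carries the product to a nonzero absolutely continuous measure $\nu$ on $\mathbb R^2$. By continuity and the Riemann–Lebesgue lemma,
$$\inf_{|\zeta|\ge b_0b_1/b_2}\int(1-\cos\langle\zeta,w\rangle)\,\nu(dw)>0 .$$
Apply this with $\zeta=(2tb,-tb^2)$ and $|t|>t_0$. The conjugate density is bounded below on $[-B,B]$, so $\chi(t)\le e^{-cn}$. For the new $U$ we have $|Ee^{\pm zU}|\le C\min(1,n^2/t^2)$. The integral in (8.4) is therefore at most $Cne^{-cn}\le Ch/x$. □

## 9. Proof of Proposition 3.1

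Write $x=x_n$ and $N=N_n$. By (3.2), locally uniformly in $b>0$,
$$Q(b)/x^2\to(c_++c_-+c_2)b^\alpha,\qquad M(b)/x^2\to c_1b^\alpha,\qquad D(b)/x^2\to c_2b^\alpha .$$
For the last limit we used $M(b)^2/N=o(x^2)$. Thus $b_x$ has a positive limit, and (2.3) holds with a fixed $\kappa$ and some $R_n\to\infty$. Condition (2.2) holds because $x^2/N\to0$.

Take $L>\lambda_0+1$. By Theorem 2.2, (5.3) and (5.4), for every sufficiently large fixed compact interval $\mathcal C\subset(0,\infty)$,
$$P_n=(1+o(1))\,\Psi_N(x;\mathcal C)+O(e^{-Lx^2}). \tag{9.1}$$

Every partial derivative of $g_\lambda(uv)$ in $(u,\lambda)$, as a function of $v$, satisfies the conditions of Lemma 6.1(ii) locally uniformly in $u,\lambda>0$. Hence all derivatives of $(N/x^2)Eg_\lambda(uZ_n)$ are locally bounded, uniformly in $n$. By the Arzelà–Ascoli theorem, the convergence in (3.3) is locally uniform together with all derivatives. Since $K=N\ln(1+Eg_\lambda(uZ_n))$ and $x^2/N\to0$, we also have
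$$K_n(u,\lambda):=K(u,\lambda)/x^2\to K_\infty(u,\lambda):=u^\alpha\psi(\lambda)$$
in the same sense.

Put $\iota_n(u)=J(u)/x^2$ and $\iota(u)=\sup_\lambda\{\lambda-u^\alpha\psi(\lambda)\}$. Taking $\lambda=\lambda_0$ shows that $\iota(u)\ge\lambda_0$. Equality holds exactly when $u^\alpha\psi'(\lambda_0)=1$, that is, when $u=u_0$. By compactness, $\iota_n$ eventually exceeds $\lambda_0$ by a fixed amount on the part of $\mathcal C$ outside any given neighborhood of $u_0$.

Near $u_0$, the implicit function theorem shows that the maximizers in $\lambda$ converge and that $\iota_n\to\iota$ in $C^2$. Let $v_0=u_0^\alpha\psi''(\lambda_0)$. At $(u_0,\lambda_0)$,
$$\partial_u^2K_\infty=0,\qquad\partial_u\partial_\lambda K_\infty=\alpha/u_0,\qquad\partial_\lambda^2K_\infty=v_0 .$$
Therefore
$$\iota''(u_0)=-\partial_u^2K_\infty+\frac{(\partial_u\partial_\lambda K_\infty)^2}{\partial_\lambda^2K_\infty}=\frac{\alpha^2}{u_0^2v_0}>0 .$$
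So $\iota_n$ attains its minimum on $\mathcal C$ at a point $u_n^*\to u_0$, and $J_n^*=x^2\iota_n(u_n^*)\sim\lambda_0x^2$. Laplace's method gives
$$\Psi_N(x;\mathcal C)\sim\frac x\pi\cdot\frac{e^{-J_n^*}}{\sqrt{2\lambda_0v_0x^2}}\cdot\frac1{u_0}\sqrt{\frac{2\pi}{x^2\iota''(u_0)}}=\frac{e^{-J_n^*}}{\alpha x\sqrt{\pi\lambda_0}} .$$
With (9.1), this proves (3.9).

For $u$ near $u_0$, let $l_n(u)$ be the zero of $K_n(u,\cdot)$ near $\lambda_0$. It is continuous in $u$ and tends to $\lambda_0$ uniformly. We have $\iota_n(u)\ge l_n(u)$, with equality when $\partial_\lambda K_n(u,l_n(u))=1$. This derivative tends to $u^\alpha\psi'(\lambda_0)$, so equality holds at some $u_n'\to u_0$. Hence
$$l_n(u_n^*)\le\iota_n(u_n^*)\le\iota_n(u_n')=l_n(u_n').$$
By the intermediate value theorem there is $u_n\to u_0$ with $\ell_n:=l_n(u_n)=J_n^*/x^2$. Since $Eg_{\ell_n}(u_nZ_n)=0$,
$$r_n(u_n,\ell_n)=-x^2u_n^\alpha\psi(\ell_n)=(1+o(1))(\lambda_0x^2-J_n^*).$$
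Substituting this into (3.9) gives (3.10). □
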